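# User-Level Private Learning from Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi, Kumar and Manurangsi showed that $O(\log(1/\delta)/\varepsilon)$ users suffice to learn any privately learnable class under user-level $(\varepsilon,\delta)$-differential privacy, provided that all users sample from one distribution. We remove this assumption and determine what removing it costs. Each user has its own distribution, and we assume only that a concept with excess error $t$ for one user has excess error at most $\varphi(t)$ for every other.

The number of users can be made independent of the class if and only if $\varphi(0)=0$, and then $O(\log(1/\delta)/\varepsilon)$ users still suffice. When $\varphi(t)\ge 2t$ we also find the trade-off with the number $m$ of samples per user. For Littlestone dimension $d$ and $m\ge\mathrm{poly}(d/\varepsilon)$, the class-dependent part of the number of users is $\tilde\Theta(d/(\varepsilon J))$ in the worst case. Here $J$, assumed to exceed a constant, is the number of iterations of $\varphi$ that take $1/m$ to the target error.

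To learn with $\mathrm{polylog}(d)$ users, each user needs $2^{\tilde\Theta(d)}$ samples under bounded density ratios, $2^{2^{\tilde\Theta(d)}}$ under bounded $\chi^2$ divergence, and a tower of height $\tilde\Theta(d)$ under bounded KL divergence. Under bounded total variation distance, no number of samples is enough.

## 1 Introduction

Differential privacy (DP) [DMNS06] at the *user level* protects all the examples that one person contributes. This is a stronger requirement than protecting a single example, but users with many examples can also do more for the learner. Ghazi, Kumar and Manurangsi [GKM21] showed how much more. A class is privately learnable exactly when its Littlestone dimension $d$ is finite [ALMM19, BLM20], and they proved that every such class can be learned from $O(\log(1/\delta)/\varepsilon)$ users with $\mathrm{poly}(d)$ samples each. Later work extended this to all statistical tasks [BGH+23] and showed that $m$ samples per user save a factor of about $\sqrt m$ in the number of users [GKK+23].

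These theorems assume that every user samples from the same distribution. Users then differ only by sampling noise, and the algorithms work by driving that noise down until the users agree. In federated learning, the main motivation for user-level privacy, the assumption fails. Two people may label text by the same rule and still use some words twice as often as each other. Such differences persist however many samples are drawn, and they are a large part of what user-level privacy should hide.

In this paper we ask whether a few users still suffice when the users really are different, and how many samples they then need.

### 1.1 Our Results

User $i\in[n]$ draws $m$ examples from an unknown distribution $\mathcal D_i$. For a class $C$, write $\mathrm{exc}_i(f)=\mathrm{err}_{\mathcal D_i}(f)-\min_{c\in C}\mathrm{err}_{\mathcal D_i}(c)$. A learner is *$(\alpha,\beta)$-accurate* if, with probability $1-\beta$, its output $f$ has $\mathrm{exc}_i(f)\le\alpha$ for all $i$.

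Some relation between the users is needed, since otherwise each could hold $m$ copies of one example. We use the moduli of transfer of Hanneke and Kpotufe [HK19, HK24]. A *modulus* is a continuous concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)\ge t$. The users are *$\varphi$-related* if
$$\mathrm{exc}_i(c)\le\varphi(\mathrm{exc}_j(c))\qquad\text{for all }c\in C\text{ and }i,j\in[n].$$
The learner knows $\varphi$. The users may have disjoint supports and different label noise.

We call $\varphi$ *doubling* if $\varphi(t)\ge2t$. Adding $t$ makes any modulus doubling. For a doubling modulus, let
$$J_\varphi(m)=\min\{j\ge0:\ \varphi^{j}(1/m)\ge\alpha\},$$
where $\varphi^j$ is the $j$-fold iterate. Table 1 lists the main examples.

Our first result is that heterogeneity need not increase the number of users at all. Throughout, $K$ denotes a sufficiently large absolute constant.

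**Theorem 1.** *Let $\varphi$ be a modulus with $\varphi(0)=0$, let $\alpha,\beta\in(0,0.1)$ and $\varepsilon,\delta\in(0,1)$, and let $\mathrm{LDim}(C)=d$. There is an $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-accurate learner for $C$ with $n=O(\log(1/(\beta\delta))/\varepsilon)$ $\varphi$-related users, where $m$ depends only on $\varphi,d,\alpha,\beta,n$. If $\varphi$ is doubling, it suffices that $J_\varphi(m)\ge K\frac d\beta\log\frac{dn}{\alpha\beta}$.*

The learner is proper and also works in the shuffle model. For $\varphi(t)=t$ it uses polynomially many samples, which recovers the main theorem of [GKM21]. Their pure-DP and local-DP learners extend as well (Appendix A).

Our second result gives the trade-off between users and samples.

**Theorem 2.** *Let $\varphi$ be doubling, let the other parameters be as in Theorem 1, and let $\Gamma=\min\{\log\frac{|C|}{\beta},\ d\log\frac{dn}{\alpha\beta\delta}\}$. Suppose that $m\ge K(d+\log\frac n\beta)^2/\alpha^3$, that $J_\varphi(m)\ge100$, and that*
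$$n\ \ge\ \frac K\varepsilon\left(\frac{\Gamma}{J_\varphi(m)}+\log\frac1{\beta\delta}\right).$$
*Then there is an $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-accurate learner for $C$ with $n$ $\varphi$-related users.*

The term $\log(1/\delta)/\varepsilon$ is needed in general even for identical users [GKM21]. The first term is optimal for every doubling modulus, up to a constant in terms of $\log|C|$ and up to one logarithm in terms of $d$.

**Theorem 3.** *For every $d\ge1$ there is a class of $2^d$ concepts with the following property. Let $\varphi$ be doubling, $\alpha\le1/16$, $\beta\le1/4$, $\varepsilon\in(0,1)$, $\delta\le1/(1000n)$ and $m\ge200d/(\alpha\varepsilon)$. Every $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-accurate learner for $n$ $\varphi$-related users has*
$$n=\Omega\!\left(\frac{d}{\varepsilon J_\varphi(m)}\right).$$
*This holds for improper learners, and even if one concept labels all the data.*

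One might hope that far fewer samples suffice when the distributions themselves are close, and not just the errors of concepts. The next theorem rules this out.

**Theorem 4.** *Fix $\gamma>0$ and one of the last four conditions in Table 1. Let $G$ be $\log$, $\log\log$, $\log^*$ or $1$, respectively, always taken to be at least $1$. Let $\alpha\le1/16$, $\beta\le1/4$, $\varepsilon\in(0,1)$ and $\delta\le c_\gamma/n$, where $c_\gamma>0$ is sufficiently small. Suppose that every class of Littlestone dimension at most $d$ has an $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-accurate learner under this condition, with $n$ users and $m$ samples each. Then*
$$n=\Omega_\gamma\!\left(\frac1\varepsilon\sqrt{\frac d{G(nm)}}\right).$$

A modulus with $\varphi(0)=\gamma>0$ satisfies $\varphi(t)\ge t+\gamma$. The total variation case of Theorem 4 therefore shows that the hypothesis $\varphi(0)=0$ in Theorem 1 is necessary.

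| Condition on all pairs $i,j$ | Modulus $\varphi(t)$ | $J_\varphi(m)$ | Samples per user with $\mathrm{polylog}(d)$ users |
|---|---|---|---|
| $\mathcal D_i=\mathcal D_j$ | $t$ | – | $\mathrm{poly}(d)$ [GKM21] |
| $\mathcal D_i\le(1+\gamma)\mathcal D_j$ | $(2+\gamma)t$ | $\Theta(\log m)$ | $2^{\tilde\Theta(d)}$ |
| $\chi^2(\mathcal D_i\Vert\mathcal D_j)\le\gamma$ | $2t+\sqrt{\gamma t}$ | $\Theta(\log\log m)$ | $2^{2^{\tilde\Theta(d)}}$ |
| $\mathrm{KL}(\mathcal D_i\Vert\mathcal D_j)\le\gamma$ | $\inf_{u\ge1}(\gamma+e^ut)/u$ | $\Theta(\log^*m)$ | tower of height $\tilde\Theta(d)$ |
| $d_{\mathrm{tv}}(\mathcal D_i,\mathcal D_j)\le\gamma$ | $2t+\gamma$ | $\Theta(1)$ | no number suffices |

**Table 1:** Worst-case bounds over classes of Littlestone dimension $d$, from Theorems 1 and 4. In every row one concept of $C$ labels all the data. We take $\gamma,\alpha,\beta,\varepsilon$ constant and $\delta=1/\mathrm{poly}(d)$. The $\chi^2$ modulus comes from Cauchy–Schwarz. The KL modulus comes from the Donsker–Varadhan inequality and is $\Theta(1/\log(1/t))$ near $0$.

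For density ratios, Theorem 4 is also nearly tight when $m$ is polynomial.

**Theorem 5.** *Fix $\gamma,\alpha,\beta$ and a sufficiently small $\varepsilon$. Under the density-ratio condition of Table 1, every class of Littlestone dimension $d$ has an $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-accurate learner with $\tilde O(\sqrt d)$ users and $\tilde O(d^2)$ samples each. Here $\tilde O$ hides factors polylogarithmic in $d/\delta$.*

### Related Work

- **Heterogeneous users.** Levy et al. [LSA+21] allow users to differ by a total variation distance that is inverse polynomial in the amount of data. Cummings et al. [CFMT22] study mean estimation with heterogeneous users. We know of no earlier class-independent bound on the number of users for PAC learning under a constant amount of heterogeneity.
- **Replicability.** Pseudo-globally stable, or replicable, learners [GKM21, ILPS22] return the same hypothesis on two samples from one distribution. Theorem 18 achieves this for samples from different distributions.
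- **Item-level learning.** Moran and Yan [MY26] obtain sample complexity nearly linear in $d$, improving on [GGKM21, Lyu25], by an exponential mechanism with data-dependent candidates. Corollary 12 is a tool of the same kind. We need it for arbitrary scores on $C$ and give a self-contained proof, but we claim no new item-level bound.
- **Known reference distributions.** Blanchard, Shetty and Rakhlin [BSR26] study private learning over a known family of distributions that are smooth with respect to a base measure. Our users are related only to each other.

### 1.2 Proof Overview

The learner of [GKM21] has each user compute a distribution over hypotheses and apply correlated sampling to it. This works because all users estimate the same quantities to within $1/\mathrm{poly}(d)$. Our users may disagree by a constant about the error of a concept.

We therefore change the scale on which error is measured. Each user records the *level* of a concept, which is roughly the number of iterations of $\varphi$ needed to climb from the sampling noise to its excess error. Two users disagree about any level by at most one, whereas good and bad concepts are $\Omega(J)$ levels apart. For a finite class, the exponential mechanism on levels at inverse temperature about $\log|C|/J$ is then accurate. Once $J\gg\log|C|$, it is also nearly the same for all users. For smaller $J$ we aggregate the levels of many users. To replace $\log|C|$ by $\tilde O(d)$, we assign to each subclass a measure of mass $2^{\tilde O(d)}$ that is almost monotone under inclusion.

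For Theorem 3, each concept has a hidden real level, which each user sees randomly rounded. Concepts become more numerous by a factor $e^{\Theta(\varepsilon n)}$ with each level, so a concept that looks good has probably been rounded down. We extract such a concept from any accurate hypothesis, and the rounding then reveals who took part. For Theorem 4, the users' distributions are random walks from nearby points of an expander. Expansion forces the output to change noticeably along a typical edge, and a fingerprinting argument shows that a private learner cannot do this in many independent copies at once.

## 2 Preliminaries

As in [GKM21], the domain $X$ is finite, and no upper bound depends on its size. We write $2^X$ for the set of functions $X\to\{0,1\}$ and $\mathrm{err}_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$. All samples are independent. The total mass of a measure $\mu$ is $|\mu|$.

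Two datasets are *neighbors* if they differ in the data of one user. An algorithm $\mathsf A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathsf A(D)\in E]\le e^\varepsilon\Pr[\mathsf A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. Privacy is required on all datasets, and relatedness is used only for accuracy. By group privacy [DR14], changing $g\le1/\varepsilon$ users gives the same inequality with parameters $(1,eg\delta)$.

### 2.1 Correlated Sampling

**Lemma 6** (Broder; Kleinberg–Tardos; Holenstein; see [GKM21]). *For every finite set there is a procedure $\mathsf{CS}(\mathcal P;r)$, with random string $r$, such that for all distributions $\mathcal P,\mathcal Q$ on that set, $\mathsf{CS}(\mathcal P;r)$ has law $\mathcal P$ and $\Pr_r[\mathsf{CS}(\mathcal P;r)\ne\mathsf{CS}(\mathcal Q;r)]\le2d_{\mathrm{tv}}(\mathcal P,\mathcal Q)$.*

### 2.2 Littlestone Dimension

A family $V\subseteq2^X$ *shatters* a complete binary decision tree over $X$ if every leaf is reached by a member of $V$. The largest depth of a shattered tree is $\mathrm{LDim}(V)$, and $\mathrm{LDim}(\emptyset)=-1$. It equals the optimal mistake bound for online learning of $V$, and it lies between the VC dimension and $\log_2|V|$ [Lit88]. We assume $d=\mathrm{LDim}(C)\ge1$. We use the standard VC uniform convergence bound in the following form.

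**Lemma 7.** *With probability $1-\beta_0$ over $m$ samples, the empirical excess error of every $c\in C$ is within $\xi=O\big(\sqrt{(d+\log(1/\beta_0))/m}\big)$ of its true excess error.*

**Definition 8.** A hypothesis $f$ is an *$\eta$-center* of $V$ if some distribution $\pi$ on $V$ satisfies $\Pr_{c\sim\pi}[c(x)\ne f(x)]\le\eta$ for every $x\in X$.

For $S\subseteq X$, let $V|_{f,S}$ be the set of members of $V$ that agree with $f$ on $S$.

**Lemma 9.** *For $\eta\le1/2$ there is a positive integer $q=O(\frac d\eta\log\frac1\eta)$ such that the following holds. If $V\subseteq C$ and $V|_{f,S}\ne\emptyset$ whenever $|S|\le q$, then $f$ is an $\eta$-center of $V$.*

*Proof.* The sets $\{x:c(x)\neq f(x)\}$, for $c\in V$, have VC dimension at most $d$. So every distribution on $X$ has an $\eta$-net $S$ of size at most $q$ for them [HW87]. A member of $V|_{f,S}$ differs from $f$ on mass at most $\eta$. The minimax theorem now gives $\pi$. ∎

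### 2.3 Tools from DP

The next lemma collects the selection algorithms in [GKM21, Section 2.3 and Appendix D].

**Lemma 10.** *Each of $n$ users holds an element of a finite set $U$. There are private algorithms that, whenever at least $4n/5$ users hold the same element, output it with probability $1-\beta$. They require*

1. *$n\ge K\log(1/(\beta\delta))/\varepsilon$ for $(\varepsilon,\delta)$-DP in the central or shuffle model;*
2. *$n\ge K\log(|U|/\beta)/\varepsilon$ for $\varepsilon$-DP in the central model;*
3. *$n\ge K\log(|U|/\beta)/\varepsilon^2$ for $\varepsilon$-DP in the local model.*

## 3 An Exponential Mechanism for Littlestone Classes

The usual exponential mechanism [MT07] relies on the counting measure of a subclass being monotone and at most $|C|$. We construct a substitute whose mass depends only on $d$.

**Theorem 11.** *Let $\eta,\zeta\in(0,1/2]$. There are $\Lambda=O(d\log\frac d{\eta\zeta})$ and measures $\mu_V$ on $2^X$, one for each nonempty $V\subseteq C$, such that:*

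1. *$1\le|\mu_V|\le e^\Lambda$;*
2. *$\mu_V$ is supported on $\eta$-centers of $V$;*
3. *if $V\subseteq V'$, then $|\mu_V|\le|\mu_{V'}|$, and $\mu_V(E)\le\mu_{V'}(E)+\zeta|\mu_{V'}|$ for all $E$.*

We first derive the consequence that our learners use.

**Corollary 12.** *Let $\alpha,\beta,\zeta\in(0,1/2]$ and $n\in\mathbb N$. There are $\Gamma=O(d\log\frac{dn}{\alpha\beta\zeta})$ and distributions $\mathcal P_s$ on $C$, one for each score $s:C\to\mathbb R$, such that:*

1. *$\mathcal P_s(E)\le e^{2\|s-s'\|_\infty}(\mathcal P_{s'}(E)+\zeta)$ for all $s,s',E$;*
2. *for any $\mathcal D_1,\dots,\mathcal D_n$, with probability $1-\beta$ over $c\sim\mathcal P_s$, every $i$ satisfies*
$$\mathrm{exc}_i(c)\le\alpha/2+\max\{\mathrm{exc}_i(c'):\ s(c')\le\min s+\Gamma\}.$$

*The same holds with $\Gamma=\ln(|C|/\beta)$.*

*Proof.* The last sentence follows by taking $\mathcal P_s(c)\propto e^{-s(c)}$. For the main claim, apply Theorem 11 with $\eta=\alpha\beta/(8n)$, and put $\mu_\emptyset=0$. Define
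$$V_t=\{c\in C:s(c)\le t\},\qquad \nu_s=\int_{\mathbb R}e^{-t}\mu_{V_t}\,dt.$$
For each $\eta$-center $f$ of $C$, fix a witnessing distribution $\pi_f$ on $C$, independently of $s$. To sample from $\mathcal P_s$, draw $f\sim\nu_s/|\nu_s|$ and then $c\sim\pi_f$.

Let $\sigma=\|s-s'\|_\infty$, and let $V'_t$ be the sublevel sets of $s'$. Since $V_t\subseteq V'_{t+\sigma}$, we have $\nu_s(E)\le e^\sigma(\nu_{s'}(E)+\zeta|\nu_{s'}|)$. Since $V'_t\subseteq V_{t+\sigma}$, we have $|\nu_{s'}|\le e^\sigma|\nu_s|$. This proves the first claim for $f$, and post-processing gives it for $c$.

Let $\Gamma=\Lambda+\ln(2/\beta)$ and $T=\min s+\Gamma$. We have $|\nu_s|\ge e^{-\min s}$, while the range $t>T$ contributes at most $e^{\Lambda-T}=\frac\beta2e^{-\min s}$. So with probability $1-\beta/2$, the hypothesis $f$ is an $\eta$-center of $V_T$. In that case $\mathrm{exc}_i(f)\le\eta+\max_{c'\in V_T}\mathrm{exc}_i(c')$ for all $i$. By Markov's inequality, $c$ and $f$ differ on $\mathcal D_i$-mass more than $\alpha/4$ with probability at most $4\eta/\alpha=\beta/(2n)$. A union bound finishes the proof. ∎

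### 3.1 Ranks and Tame Families

Let $q$ be as in Lemma 9, and let $p=q+d$. The *rank* $\mathrm{rk}_V(f)$ is the largest $j\in\{0,\dots,d\}$ such that
$$\mathrm{LDim}(V|_{f,S})\ge j\quad\text{for all }S\text{ with }|S|\le p-j.$$
We call $f$ *$V$-ranked* if such a $j$ exists. This is a variant of the irreducibility of [GGKM21]. Enlarging $V$ does not decrease ranks. Every member of $V$ is $V$-ranked, and by Lemma 9 every $V$-ranked hypothesis is an $\eta$-center of $V$.

**Lemma 13.** *Let $G$ be a nonempty family of hypotheses of rank $j$ that all agree with $f$ on $S$. If $\mathrm{LDim}(G)\ge k$ and $|S|+j+k\le p$, then $\mathrm{LDim}(V|_{f,S})\ge j+k$. In particular, every family of hypotheses of rank $j$ has Littlestone dimension at most $d-j$.*

*Proof.* Take a tree of depth $k$ shattered by $G$. Consider a leaf, the set $P$ of points on its path, and some $g\in G$ that reaches it. The class $V|_{g,S\cup P}$ lies in $V|_{f,S}$, and all its members reach this leaf. It shatters a tree of depth $j$, because $|S\cup P|\le p-j$. Attaching these trees at the leaves proves the first claim. The second follows by taking $S=\emptyset$ and $k=d-j+1$. ∎

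Call $F\subseteq2^X$ *$A$-tame* if $|G|\le A^{\mathrm{LDim}(G)}$ for every nonempty $G\subseteq F$.

**Lemma 14.** *A union of two $A$-tame families is $2A$-tame. If a decision tree of depth at most $D$ sends the members of $F$ to distinct leaves, then $F$ is $(D+1)$-tame.*

*Proof.* A family of dimension $0$ has one member, and $2A^k\le(2A)^k$ for $k\ge1$. This gives the first claim.

For the second, use induction on $D$, the case $D=0$ being trivial. Let $G\subseteq F$ have dimension $k$. If the root does not split $G$, pass to a subtree. Otherwise one side has dimension at most $k-1$, so $|G|\le D^k+D^{k-1}\le(D+1)^k$. ∎

### 3.2 From Tame Families to Almost Monotone Measures

Set
$$\tau=\frac{\zeta}{8p(d+1)},\qquad A=(d/\tau)^3,\qquad B=\frac{32A}\zeta,\qquad\Lambda=\ln(2B^d).$$
With $u=d/\tau\ge32/\zeta$ we have $B\le u^4$, and hence $1+\Lambda/\tau\le1+u\ln(2u^4)\le A$. Give each $V$-ranked hypothesis the weight $w_V(f)=B^{\mathrm{rk}_V(f)}$. The key step is that doubling the tameness parameter barely increases the achievable weight.

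**Lemma 15.** *Let $H$ be a nonempty $2A$-tame family of $V$-ranked hypotheses. Then $w_V(H)\le e^\Lambda$, and some $A$-tame family of $V$-ranked hypotheses has weight at least $w_V(H)/(1+\zeta)$.*

*Proof.* Write $w=w_V$. By Lemma 13, $H$ has at most $(2A)^{d-j}$ members of rank $j$. So $w(H)\le\sum_j(2A)^{d-j}B^j\le2B^d$.

We split $H$ into nearly unanimous parts, as in the stable regularity lemma [MS14]. As long as some point divides some part $L$ into two sides of weight at least $\tau w(L)$ each, split $L$ at that point. Every part has weight at least $1$, so the resulting decision tree has depth at most $\Lambda/\tau\le A-1$.

For a final part $L$, let $f_L$ be its weighted majority vote. At each point, the members of $L$ that disagree with $f_L$ have weight less than $\tau w(L)$. Each $f_L$ reaches the leaf of $L$. The hypotheses $f_L$ are therefore distinct, and they form an $A$-tame family by Lemma 14. It remains to show that $f_L$ is $V$-ranked and that $w(L)\le(1+\zeta)w(f_L)$.

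Let $L_j$ be the set of members of $L$ of rank $j$. Call $j$ *heavy* if $w(L_j)\ge2p\tau\,w(L)$. The other ranks carry total weight at most $\frac\zeta4w(L)$, so a heavy rank exists.

Fix a heavy $j$, and let $k\ge0$ be the least integer with $(2A)^k>|L_j|/2$. For any $S$ with $|S|\le p$, the members of $L$ that disagree with $f_L$ somewhere on $S$ have weight less than $p\tau w(L)\le w(L_j)/2$. So more than half of $L_j$ agrees with $f_L$ on $S$. By tameness, this subfamily has dimension at least $k$. Lemma 13 now gives $j+k\le d$, and $\mathrm{LDim}(V|_{f_L,S})\ge j+k$ whenever $|S|\le p-j-k$.

Thus $f_L$ is $V$-ranked, and its rank $r$ is at least $j+k$. Every heavy $j$ therefore satisfies $j\le r$ and $|L_j|<2(2A)^{r-j}$. In particular, $|L_r|\le1$ if $r$ is heavy. Summing over the heavy ranks,
$$\Big(1-\frac\zeta4\Big)w(L)\le B^r\Big(1+2\sum_{i\ge1}(2A/B)^i\Big)\le\Big(1+\frac\zeta4\Big)w(f_L).$$
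This implies $w(L)\le(1+\zeta)w(f_L)$. ∎

*Proof of Theorem 11.* Let $F_V$ be an $A$-tame family of $V$-ranked hypotheses of maximum weight, and let $\mu_V$ be the restriction of $w_V$ to $F_V$. Property 2 holds because ranked hypotheses are centers. Property 1 follows from Lemma 15 and the fact that a single member of $V$ is a tame family.

Let $V\subseteq V'$. Since ranks are monotone, $|\mu_V|\le|\mu_{V'}|$. The family $H=F_V\cup F_{V'}$ is $2A$-tame, so Lemma 15 and the maximality of $F_{V'}$ give $w_{V'}(H)\le(1+\zeta)|\mu_{V'}|$. Therefore
$$\mu_V(E)\le w_{V'}(E\cap F_{V'})+w_{V'}(H\setminus F_{V'})\le\mu_{V'}(E)+\zeta|\mu_{V'}|.\qquad∎$$

## 4 Approximate-DP Learners

### 4.1 From Errors to Levels

Fix $\beta_0$ and let $\xi$ be as in Lemma 7. Call a user *typical* if its sample satisfies the conclusion of that lemma. Define
$$t_0=0,\qquad t_{j+1}=\varphi(t_j+\xi)+\xi.$$
The *level* $\ell_i(c)$ is the least $j$ such that the empirical excess error of $c$ on the sample of user $i$ is at most $t_j$. It is finite because $t_j\ge2j\xi$, and $\min_c\ell_i(c)=0$. Note that every modulus is nondecreasing.

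**Lemma 16.** *Suppose that the users are $\varphi$-related and user $i$ is typical. If $\ell_i(c)\le j$, then $\mathrm{exc}_{i'}(c)\le t_{j+1}$ for every user $i'$. If $i'$ is also typical, then $\|\ell_i-\ell_{i'}\|_\infty\le1$.*

*Proof.* We have $\mathrm{exc}_i(c)\le t_j+\xi$, so $\mathrm{exc}_{i'}(c)\le\varphi(t_j+\xi)=t_{j+1}-\xi$. If $i'$ is typical, this gives $\ell_{i'}(c)\le j+1$. The reverse inequality is symmetric. ∎

**Lemma 17.** *If $\varphi$ is doubling, $\xi^4\le\alpha^3/m$ and $12j+4<J_\varphi(m)$, then $t_j\le\alpha/2$.*

*Proof.* For $u\ge\xi$ we have $\varphi(u+\xi)+\xi\le\varphi^2(u)+u\le\varphi^3(u)$. By induction, $t_j\le\varphi^{3j}(\xi)$.

Suppose that $t_j>\alpha/2$. Then $g=\varphi^{3j+1}$ has $g(\xi)\ge\alpha$. As $g$ is concave, nonnegative and nondecreasing, $g(t)\ge\min\{\alpha,t\alpha/\xi\}$. Also $g(t)\ge t$. Hence $g^4(1/m)\ge\min\{\alpha,(\alpha/\xi)^4/m\}=\alpha$, so $J_\varphi(m)\le12j+4$, a contradiction. ∎

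### 4.2 From Levels to Pseudo-Global Stability

The next theorem says that a learning experiment can be replicated exactly on a different population.

**Theorem 18.** *Let $\alpha,\rho\in(0,1/2]$, $n\in\mathbb N$ and $\beta_0=\rho/8$. There is $T=O(\frac d\rho\log\frac{dn}{\alpha\rho})$ such that, if $t_T\le\alpha/2$, some proper learner $\mathsf A$ with public randomness $r$ has the following properties. For all $\varphi$-related $\mathcal D_1,\dots,\mathcal D_n$ and samples $S_i\sim\mathcal D_i^m$:*

1. *$\Pr[\mathsf A(S_i;r)\ne\mathsf A(S_1;r)]\le\rho$ for each $i$;*
2. *with probability $1-\rho$, $\mathsf A(S_1;r)$ has excess error at most $\alpha$ for all users.*

*Proof.* Apply Corollary 12 with failure probability $\rho/2$ and $\zeta=\rho/8$. Let $\lambda=\rho/8$ and $T=\lfloor\Gamma/\lambda\rfloor+1$.

> **Algorithm 1: Stable learner.** Compute the level function $\ell$ of the sample. Output $\mathsf{CS}(\mathcal P_{\lambda\ell};r)$.

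**(Stability Analysis)** Users $1$ and $i$ are both typical with probability at least $1-\rho/4$. In that case Lemma 16 and Corollary 12 give $d_{\mathrm{tv}}(\mathcal P_{\lambda\ell_i},\mathcal P_{\lambda\ell_1})\le2\lambda+\zeta$. By Lemma 6, the outputs then differ with probability at most $3\rho/4$.

**(Accuracy Analysis)** Suppose that user $1$ is typical. By Lemma 16, every $c$ with $\lambda\ell_1(c)\le\Gamma$ has excess error at most $t_T\le\alpha/2$ for all users. Given $S_1$, the output has law $\mathcal P_{\lambda\ell_1}$, so Corollary 12 gives the claim. ∎

*Proof of Theorem 1.* Each user runs Algorithm 1 with $\rho=\beta/20$ and the same $r$. We apply Lemma 10(1) to their outputs, with failure probability $\beta/2$. This is $(\varepsilon,\delta)$-DP. By Markov's inequality, at least $4n/5$ users agree with user $1$, except with probability $5\rho$. The total failure probability is at most $6\rho+\beta/2\le\beta$.

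It remains to ensure $t_T\le\alpha/2$. Since $\varphi$ is continuous and $\varphi(0)=0$, we have $t_T\to0$ as $m\to\infty$. For $\varphi(t)=t$ we have $t_T=2T\xi$, so polynomially many samples suffice. For doubling $\varphi$, apply Lemma 17. Its condition on $\xi$ follows from the assumed bound on $J_\varphi(m)$, because $m\ge2^{J_\varphi(m)-1}$. ∎

### 4.3 From Levels to the Trade-off

With fewer levels, the users cannot agree on their own. We instead aggregate their levels after a private consistency test, following the propose-test-release approach [DL09].

*Proof of Theorem 2.* Let $\beta_0=\beta/(4n)$. Apply Corollary 12 with failure probability $\beta/2$ and $\zeta=\delta/3$. Let $\Gamma'=O(\Gamma)$ be the smaller of the two parameters it provides.

> **Algorithm 2: Approximate-DP learner in the central model.**
> 1. Let $b$ be the least number of users whose removal leaves level functions at pairwise $\ell_\infty$ distance at most $1$.
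> 2. If $b+\mathrm{Lap}(2/\varepsilon)>n/16$, output a fixed concept $c_0$ and stop.
> 3. For each $c$, discard the $\lfloor n/4\rfloor$ largest and $\lfloor n/4\rfloor$ smallest of $\ell_1(c),\dots,\ell_n(c)$. Let $F(c)$ be the sum of the rest.
> 4. Output $c\sim\mathcal P_{\varepsilon F/4}$.

**(Privacy Analysis)** Let $D,D'$ be neighbors. The quantity $b$ has sensitivity $1$, so the test is $\varepsilon/2$-DP. If $b(D)>n/8$, the test passes on $D$ with probability at most $e^{-\varepsilon n/32}\le\delta$, and the privacy inequality follows.

Suppose that $b(D)\le n/8$. Then $D$ and $D'$ share a set of users with pairwise close level functions that omits at most $n/8+1\le\lfloor n/4\rfloor$ users. For each $c$, the levels of these users lie in an interval of length $1$. In both datasets, all retained values lie in this interval, so clipping every value to it does not change $F(c)$. After clipping, the datasets differ in one value, by at most $1$. Hence $\|F_D-F_{D'}\|_\infty\le1$. By Corollary 12, Step 4 satisfies the privacy inequality with parameters $(\varepsilon/2,e^{\varepsilon/2}\zeta)$. Together with the test this gives $(\varepsilon,e^\varepsilon\zeta)$, and $e^\varepsilon\zeta\le\delta$.

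**(Accuracy Analysis)** With probability $1-\beta/4$ all users are typical. Then $b=0$, and the test fails with probability at most $e^{-\varepsilon n/32}\le\beta/4$.

Let $n'\ge n/2$ be the number of retained values. By Lemma 16, $|F(c)/n'-\ell_1(c)|\le1$ for all $c$, and so $\min F\le n'$. A concept whose score is within $\Gamma'$ of the minimum therefore has $\ell_1(c)\le2+8\Gamma'/(\varepsilon n)$. Its excess error for every user is at most $t_j$, where $j=3+\lfloor8\Gamma'/(\varepsilon n)\rfloor$. Our assumptions give $\xi^4\le\alpha^3/m$ and
$$12j+4\le40+\frac{96\Gamma'}{\varepsilon n}<J_\varphi(m).$$
So $t_j\le\alpha/2$ by Lemma 17, and Corollary 12 completes the proof. ∎

## 5 Conclusions and Future Directions

A number of users that does not depend on the class remains enough whenever near-optimality transfers between users. What heterogeneity changes is the value of a sample. The saving of $\sqrt m$ for identical users becomes $J_\varphi(m)$, which can be as small as $\log^*m$ under a standard divergence.

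One gap remains. Under the divergence conditions of Table 1 we determined the number of samples that polylogarithmically many users need. For density ratios we also determined the number of users needed with polynomially many samples. For other $m$, our bounds under these conditions lie between roughly $\sqrt{d/J}$ and $d/J$, and we do not know the truth. Our learners are also inefficient, and it would be interesting to find natural classes for which they can run in polynomial time.

## A Pure-DP Learners

A random family $H\subseteq2^X$ *$(\eta,\eta)$-represents* $C$ if, for every $c\in C$ and every distribution on $X$, with probability $1-\eta$ some $h\in H$ differs from $c$ on mass at most $\eta$. The least bound on $\log|H|$ achievable for $\eta=1/4$ is $\mathrm{PRDim}(C)$. For small $\eta$ one can achieve $\log|H|=O(\log\frac1\eta\cdot(\mathrm{PRDim}(C)+\log\log\frac1\eta))$ [BNS19].

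**Corollary 19.** *Fix $\alpha,\beta\in(0,0.1)$ and a modulus with $\varphi(0)=0$, and let $d'=1+\mathrm{PRDim}(C)$. With $m$ as in Theorem 1, there are $\varepsilon$-DP $(\alpha,\beta)$-accurate learners for $\varphi$-related users that use $\tilde O(d'/\varepsilon)$ users in the central model and $\tilde O(d'/\varepsilon^2)$ users in the local model with public randomness.*

*Proof.* Take a representation $H$ with $\eta=\alpha\beta/(40n)$. For each $c\in C$, the minimax theorem gives a randomized rule that selects $h_c\in H$ with $\Pr[h_c(x)\ne c(x)]\le2\eta$ for every $x$. The probability is over $H$ and the coins of the rule, and we make both public.

Each user runs Algorithm 1 with accuracy $\alpha/2$ and $\rho=\beta/20$, and replaces its output $c$ by $h_c$. Users who agreed before still agree. For user $1$, the replacement increases the error on some $\mathcal D_i$ by more than $\alpha/2$ with probability at most $4n\eta/\alpha=\beta/10$. Now apply Lemma 10(2) or (3) with $U=H$ and failure probability $\beta/2$. ∎

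## B Lower Bounds

We begin with a simple bound that handles small parameters.

**Lemma 20.** *If $|C|\ge2$, $\alpha<1$, $\beta\le1/4$ and $\delta\le1/(1000n)$, then every $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-accurate learner has $n>1/\varepsilon$, even for identical users.*

*Proof.* Take a point on which two concepts differ, and give all users only this point, with one label or the other. If $n\le1/\varepsilon$, group privacy gives $3/4\le e/4+en\delta$, which is false. ∎

### B.1 Proof of Theorem 3

The use of a skewed prior comes from lower bounds for private selection [BU17, SU17]. Extracting a traceable object from an improper hypothesis by a second-moment bound is also the strategy of [MSY26], in a different setting.

We use labels $\pm1$. Let $N=2^d$ and $X=\{\pm1\}^N$, and let $C$ consist of the coordinate functions $x\mapsto x_a$ for $a\in[N]$. For $W\subseteq[N]$, define the distribution $\mathcal Q_W$ as follows. The label $y$ is uniform, $x_a=y$ for $a\in W$, and the other coordinates are uniform and independent. Concept $a$ has error $0$ if $a\in W$ and error $1/2$ otherwise.

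Fix a learner and let $J=J_\varphi(m)\ge1$. By Lemma 20, $n>1/\varepsilon$, and we may assume $n\le d/\varepsilon$. Divide the users into $k=\lceil n/g\rceil\le4\varepsilon n$ groups of size at most $g=\lfloor1/\varepsilon\rfloor$. With respect to groups, the learner is $(1,\delta')$-DP, where $k\delta'\le2en\delta\le0.01$.

Let $e_0=1/(200nm)$, and let $e_{j+1}=\min\{\varphi(e_j),4\alpha\}$ until the value $4\alpha$ is first reached, say at index $R-1$. Put $e_R=8\alpha$. Then $e_j\le e_{j+1}\le\varphi(e_j)$ for all $j<R$. By concavity, $\varphi^J(e_0)\ge\alpha/(200n)\ge1/m$. Hence $\varphi^{2J+2}(e_0)\ge4\alpha$ and $R\le2J+3$.

Let $\lambda=300k$ and $M=\lceil5e^{\lambda R}\rceil$. We will derive a contradiction from $N\ge100M^3$. It follows that $d=O(kR)=O(\varepsilon nJ)$, which is the theorem.

**(The Instance)** Choose a uniformly random injection $\iota:[M]\to[N]$. Independently for each $b\in[M]$, draw $\theta_b\in(0,R)$ with density proportional to $e^{\lambda\theta}$, and let $q_b=\lceil\theta_b\rceil-\theta_b$. For $i=0,1,\dots,k$, independently let $s_i(b)$ be $\lfloor\theta_b\rfloor$ with probability $q_b$ and $\lceil\theta_b\rceil$ otherwise. Index $0$ is a fresh group that the learner never sees.

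Each user in group $i\ge1$ samples from the mixture that gives weight $2(e_j-e_{j-1})$ to $\mathcal Q_{\iota(\{b\,:\,s_i(b)<j\})}$ for $j=1,\dots,R$, and the remaining weight to $\mathcal Q_{[N]}$. Let $h$ be the learner's output. For fixed $\iota$, the map $(s_1,\dots,s_k)\mapsto h$ is $(1,\delta')$-DP.

Let $G_i=\{b:s_i(b)<R\}$ and $\mathrm{adv}(W)=\mathbb E_{\mathcal Q_W}[y\,h(x)]$. Define
$$\Delta_b=\mathrm{adv}(\iota(G_0\cap[b]))-\mathrm{adv}(\iota(G_0\cap[b-1])),$$
and let $b^*$ be the first maximizer of $\Delta_b$. It is a function of $h$, $\iota$ and $G_0$. Call $b$ *hidden* if $s_i(b)=R$ for all $i\in[k]$.

**Lemma 21.** *With probability at least $1/5$, $b^*$ lies in $G_0$ and is not hidden.*

*Proof.* Each $b$ has $s_1(b)=\dots=s_k(b)=0$ with probability at least $(e^{\lambda/2}-1)e^{-\lambda R}2^{-k}\ge e^{-\lambda R}$. So with probability at least $0.99$, some $b_0$ has this property.

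In that case, modify every user's mixture by moving weight $2e_0$ from $\mathcal Q_{[N]}$ to $\mathcal Q_{\{\iota(b_0)\}}$. This changes the law of the dataset by at most $2e_0nm=0.01$ in total variation. For group $i$, concept $\iota(b_0)$ now has error $0$, every other concept $\iota(b)$ has error $e_{s_i(b)}$, and all remaining concepts have error $e_R$. The modified users are thus $\varphi$-related and share a target concept.

The component $\mathcal Q_{\iota(G_1)}$ has weight $8\alpha$ for group $1$, so an accurate hypothesis has error at most $1/8$ on it. In the unmodified experiment, therefore, $\mathrm{adv}(\iota(G_1))\ge3/4$ with probability at least $0.99\cdot\frac34-0.01\ge0.73$. By privacy and the symmetry between $s_0$ and $s_1$,
$$\Pr[\mathrm{adv}(\iota(G_0))\ge3/4]\ge(0.73-\delta')/e\ge1/4.$$
Since $\mathrm{adv}(\emptyset)=0$, this event implies $\Delta_{b^*}\ge1/(2M)$, and in particular $b^*\in G_0$.

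For $a\notin W$ we have $\mathrm{adv}(W\cup\{a\})-\mathrm{adv}(W)=\mathbb E_{\mathcal Q_W}[h(x)x_a]$. These coordinates are orthonormal under $\mathcal Q_W$. By Bessel's inequality, at most $4M^2$ of them give an increment of $1/(2M)$ or more.

If $b$ is hidden, the learner's input does not depend on $\iota(b)$. So, given all the $s_i$, the other values of $\iota$, and $h$, the value $\iota(b)$ is uniform on $N-M+1$ possibilities. The probability that some hidden $b$ has $\Delta_b\ge1/(2M)$ is then at most $4M^3/(N-M+1)\le1/20$. Subtracting this from $1/4$ proves the lemma. ∎

Let $Y=|\{i\in[k]:s_i(b^*)<\theta_{b^*}\}|$ be the number of groups that round $b^*$ down.

**Lemma 22.** *$\mathbb E[Y]\ge1/10$ and $\mathbb E[q_{b^*}]\le(\mathbb E[Y]+2)/\lambda$.*

*Proof.* Condition on $\iota,s_1,\dots,s_k,G_0$ and $h$. This fixes $b=b^*$. Given $\iota,s_1,\dots,s_k$, the output $h$ is independent of $(\theta,s_0)$. So the conditional law of $\theta_b$ is its posterior given $s_1(b),\dots,s_k(b)$ and whether $b\in G_0$.

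Suppose that $b\in G_0$ is not hidden. If $s_1(b),\dots,s_k(b)$ are not all equal, then $Y\ge1$. Otherwise they all equal some $j<R$, and $Y=0$ only if $\theta_b\in(j-1,j)$. That interval has unnormalized posterior weight at most $e^{\lambda j}/\lambda$. The interval $(j,j+\frac12)$ has weight at least $2^{-(k+1)}(e^{\lambda/2}-1)e^{\lambda j}/\lambda$, which is larger. So $Y\ge1$ with conditional probability at least $1/2$, and Lemma 21 gives the first claim.

For the second claim, let $b=b^*$ be arbitrary, and condition also on $s_0(b)$ and $\lfloor\theta_b\rfloor$. This fixes $Y$. The density of $q_b$ on $(0,1)$ is now proportional to $q^ze^{-\lambda q}(1-q)^{k+1-z}$, for some $z\in\{Y,Y+1\}$. This is a Gamma density with mean $(z+1)/\lambda$, multiplied by a nonincreasing function of $q$. Its mean is therefore at most $(Y+2)/\lambda$. ∎

**(The Contradiction)** Fix $i\in[k]$. Given $\theta$, $\iota$ and $s_0,\dots,s_k$, the condition $s_i(b^*)<\theta_{b^*}$ is an event about $h$. Suppose we run the learner with an independent rounding of $\theta$ in place of $s_i$. Then $s_i$ is independent of $b^*$ given $\theta$, so this event has probability $\mathbb E[q_{b^*}]$. By privacy, its original probability is at most $e\,\mathbb E[q_{b^*}]+\delta'$. Summing over $i$ and using Lemma 22,
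$$\mathbb E[Y]\le\frac{ek}{\lambda}(\mathbb E[Y]+2)+k\delta'\le\frac{\mathbb E[Y]+3}{100}.$$
This contradicts $\mathbb E[Y]\ge1/10$. ∎

### B.2 Proof of Theorem 4

There are arbitrarily large $3$-regular graphs with edge expansion bounded below by a constant [HLW06]. Every $\ell_1$ metric is a nonnegative combination of cut metrics. So there is an absolute constant $K_0$ such that, for any distributions $P_u$ indexed by the vertices of such a graph,
$$\mathbb E_{u,v\text{ independent}}\,d_{\mathrm{tv}}(P_u,P_v)\le K_0\,\mathbb E_{uv\text{ an edge}}\,d_{\mathrm{tv}}(P_u,P_v).\tag{1}$$

**(Distributions on the Graph)** Let $W_u^\ell$ be the law of an $\ell$-step random walk from $u$. For a probability vector $(a_\ell)_{\ell\ge0}$, let $\omega_u=\sum_\ell a_\ell W_u^\ell$. If $uv$ is an edge, then $\omega_v\ge\sum_\ell\frac{a_{\ell+1}}3W_u^\ell$. Using Cauchy–Schwarz for $\chi^2$ and the log-sum inequality for KL, we get
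$$\frac{\omega_u}{\omega_v}\le\sup_\ell\frac{3a_\ell}{a_{\ell+1}},\qquad\chi^2(\omega_u\Vert\omega_v)\le\sum_\ell\frac{3a_\ell^2}{a_{\ell+1}},\qquad\mathrm{KL}(\omega_u\Vert\omega_v)\le\sum_\ell a_\ell\ln\frac{3a_\ell}{a_{\ell+1}}.$$
Take $a_\ell\propto z_\ell$, where $z_0=1/4$ and, in the four cases respectively,
$$z_{\ell+1}=z_\ell/2,\qquad z_{\ell+1}=z_\ell^{3/2},\qquad z_{\ell+1}=z_\ell\exp(-z_\ell^{-1/2}),\qquad z_{\ell+1}=0.$$
In each case $z_{\ell+1}\le z_\ell/2$, and the relevant ratio or divergence is at most an absolute constant. (Total variation is always at most $1$.) Moreover, $\sum_{\ell>R}a_\ell\le1/(200nm)$ for some $R=O(G(nm))$.

Let $\mathcal E_u$ be the equal mixture of $\omega_u$ labeled $1$ and the uniform distribution labeled $0$. Subdivide every edge $uv$ into $L$ *pieces*, and assign $(1-s)\mathcal E_u+s\mathcal E_v$ to the point at fraction $s$ along it. The two ends of a piece have the forms $(1-\frac1L)\sigma+\frac1L\mathcal E_u$ and $(1-\frac1L)\sigma+\frac1L\mathcal E_v$, where $\sigma$ is a mixture of $\mathcal E_u$ and $\mathcal E_v$. Their unlabeled marginals thus have ratio $1+O(1/L)$ in the first case. In the other cases they have divergence $O(1/L)$, by joint convexity. Choose $L\ge20$, depending only on $\gamma$, so that these marginals satisfy the given condition.

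**(The Instance)** The domain consists of $k=\lfloor d/(R+4)\rfloor$ disjoint copies of the graph. If $k=0$, the theorem follows from Lemma 20, so assume $k\ge1$. A concept is the indicator of one ball of radius $R+1$ in each copy. In each copy, an online learner can predict $0$ until its first mistake and then run the halving algorithm on the at most $2^{R+3}$ remaining centers. So the Littlestone dimension is at most $k(R+4)\le d$.

Independently for each copy $j$, choose a uniform oriented edge $u_jv_j$, a uniform piece $e_j$ of it, and $p_j\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$. User $i$ draws independent bits $b_{ij}\sim\mathrm{Ber}(p_j)$, and $b_{ij}$ selects an end of $e_j$. To produce an example, the user picks a uniform copy and samples from its selected end. Let $h$ be the learner's output.

Suppose we relabel the examples by the concept centered at $u_1,\dots,u_k$. The users then share a target concept and satisfy the given condition. If the graph is large enough, relabeling changes each example with probability at most $1/(100nm)$. So in the original experiment, $h$ has expected error at most $\alpha+\beta+0.02$ for user $1$. Let $\mathrm{err}_j(h)$ be the error of $h$ in copy $j$ under the first end of $e_j$. The two ends are within total variation $1/L$, so
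$$\frac1k\sum_j\mathbb E[\mathrm{err}_j(h)]\le\alpha+\beta+0.02+\frac1L\le0.4.\tag{2}$$

Let $Q_{j,e,p}$ be the law of $h$ given $e_j=e$ and $p_j=p$. It is polynomial in $p$. Let $\tau_j$ be the total variation length of the curve $(Q_{j,e,p})_{p\in[0,1]}$, averaged over $e$, and let $\tau=\frac1k\sum_j\tau_j$.

**(Accuracy Analysis)** At $p\in\{0,1\}$ all users select the same point of the subdivided graph, and the law of $h$ depends only on that point. Write $P_{j,u}$ for this law at a vertex $u$. The curves along an edge $uv$ join $P_{j,u}$ to $P_{j,v}$, with average total length $L\tau_j$. Let $\bar P_j=\mathbb E_uP_{j,u}$. By (1) and the triangle inequality,
$$\mathbb E\,d_{\mathrm{tv}}(Q_{j,e_j,p_j},\bar P_j)\le(K_0+1)L\tau_j.$$
Averaged over $e_j$, both labels have a uniform marginal. So a hypothesis drawn from $\bar P_j$, independently of $e_j$, has expected $\mathrm{err}_j$ exactly $1/2$. Comparing with (2) gives
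$$(K_0+1)L\tau\ge0.1.\tag{3}$$

**(Privacy Analysis)** We bound $\tau$ by a fingerprinting argument [Tar03, BUV14].

**Lemma 23.** *$\tau\le4n\varepsilon/\sqrt k+7n\delta$.*

*Proof.* Let $w_{ij}=(b_{ij}-p_j)/\sqrt{p_j(1-p_j)}$. Let $T_j(f)$ indicate that $\partial_pQ_{j,e_j,p}(f)>0$ at $p=p_j$. Differentiating the law of the bits shows that the speed of the curve is
$$\sum_f\big(\partial_pQ_{j,e,p}(f)\big)_+=\frac{\mathbb E\big[T_j(h)\sum_iw_{ij}\mid e_j=e,\,p_j=p\big]}{\sqrt{p(1-p)}}.$$
Integrating over $p$ and averaging over $e$ gives $\tau_j=\pi\sum_i\mathbb E[T_j(h)w_{ij}]$.

Fix $i$ and let $Z(f)=\sum_jT_j(f)w_{ij}$. Let $h'$ be the output when the bits of user $i$ are replaced by fresh ones. Given all $e_j$ and $p_j$, the variables $w_{i1},\dots,w_{ik}$ are independent of each other and of $h'$, with mean $0$ and variance $1$. Hence $\mathbb E[Z(h')_+]=\mathbb E[Z(h')_-]\le\sqrt k/2$.

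For every $f$ we have $|Z(f)|\le\sum_j|w_{ij}|$, and this bound has expectation at most $k$. Apply privacy to the positive and negative parts of $Z$, conditionally on all the $e_j$, $p_j$ and bits. This gives
$$\mathbb E[Z(h)]\le(e^\varepsilon-e^{-\varepsilon})\frac{\sqrt k}2+2\delta k\le1.2\,\varepsilon\sqrt k+2\delta k.$$
Sum over $i$ and multiply by $\pi/k$. ∎

If $c_\gamma$ is small enough, (3) and Lemma 23 give $n=\Omega(\sqrt k/(L\varepsilon))$. Since $k=\Omega(d/G(nm))$, this proves Theorem 4. ∎

## C Polynomially Many Samples under Bounded Density Ratios

Write $P\approx_{\varepsilon,\delta}Q$ if the privacy inequality holds between $P$ and $Q$ in both directions. We use two results of [GKK+23].

- **(F1)** (Their Theorem 13.) Let $\mathsf A$ be $(\varepsilon_0,\delta_0)$-DP on $m$ records, and let $x,x'$ be independent i.i.d. samples from one distribution. With probability $1-\beta_0$, we have $\mathsf A(x)\approx_{\varepsilon_1,O(m\delta_0)}\mathsf A(x')$, where $\varepsilon_1=O\big(\varepsilon_0\sqrt{m\log(1/(\beta_0\delta_0))}\big)$. This assumes that $\varepsilon_0,\delta_0,\beta_0,\varepsilon_1$ are sufficiently small.
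- **(F2)** (Their Algorithm 1, Lemma 18 and the proof of Lemma 19.) There is $r=O(\log(1/\delta)/\varepsilon)$ such that any algorithm $\mathsf A$ on $n-r$ users yields an $(\varepsilon,\delta)$-DP algorithm on $n$ users with the following property. If the output laws of $\mathsf A$ on all sets of $n-r$ users are pairwise $\approx_{\varepsilon/3,\delta/7}$, then it runs $\mathsf A$ on a uniformly random such set.

*Proof of Theorem 5.* We may assume that $\delta$ is small. Let $\delta_0$ be a sufficiently high constant power of $\delta/d$. Apply Corollary 12 with the score equal to half the number of mistakes. Together with Lemma 7, this gives a $(1,\delta_0)$-DP item-level learner $\mathsf B$ on $k=\tilde O(d)$ examples. On realizable distributions it has error at most $\alpha/(1+\gamma)$ with probability $1-\beta/2$.

For a set $I$ of $n-r$ users, $\mathsf A(x_I)$ picks $k$ distinct positions in $[m]$ uniformly. It takes the example at each position from an independent uniform user in $I$, and runs $\mathsf B$ on these examples. Averaged over the data, its output law is $Q_I=\mathsf B(\mathcal D_I^k)$, where $\mathcal D_I$ is the average of the distributions of the users in $I$. Since $\mathcal D_i\le(1+\gamma)\mathcal D_I$ for all $i$, a draw from $Q_I$ is accurate for all users with probability $1-\beta/2$.

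Any two of the distributions $\mathcal D_I$ are within a factor $1+O(r/n)$ pointwise. By advanced composition [DR14], $Q_I\approx_{\varepsilon/9,\delta_0}Q_{I'}$ for a suitable $n=\tilde O(\sqrt k)$.

Now view the data as $m$ i.i.d. records, where record $t$ holds the $t$-th example of every user. By amplification by subsampling [GKK+23, Theorem 7], $\mathsf A(x_I)$ is $(O(k/m),\delta_0)$-DP in these records. Apply (F1) with $\beta_0=b^2$, where $b=\delta_0\beta n^{-r}/2$. For a suitable $m=\tilde O(k^2)$ we get $\varepsilon_1\le\varepsilon/9$. By Markov's inequality, with probability $1-b$ over $x$, the conclusion of (F1) fails for at most a $b$ fraction of $x'$. Averaging over $x'$ then gives $\mathsf A(x_I)\approx_{\varepsilon/9,O(m\delta_0)}Q_I$.

Take a union bound over the at most $n^r$ sets $I$. With probability $1-\beta/2$, the laws $\mathsf A(x_I)$ are pairwise $\approx_{\varepsilon/3,O(m\delta_0)}$, and $O(m\delta_0)\le\delta/7$. On this event the private algorithm of (F2) runs $\mathsf A$ on a uniformly random $I$. Its total failure probability is therefore at most $\beta$. ∎
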